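# The Convergence Rate of the Community-Based Group Graphical Lasso: A Disproof and a Short Proof of a Corrected Statement

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Pircalabelu and Claeskens (2020) gives a Frobenius-norm rate for the joint estimation of a concentration matrix and a clustering matrix. We show that it is false as stated. Under its hypotheses every local minimizer of the objective function is inconsistent, and the hypotheses do not identify the communities. We then prove the same rate for both matrices after correcting the tuning conditions, adding a separation condition and allowing a constant offset in the clustering criterion. None of these changes can simply be omitted. The rate for the concentration matrix follows in a few lines from the optimality condition and the formula for a difference of inverses, with no Taylor expansion or localization. The clustering matrix is recovered exactly.

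**Keywords:** community detection; convergence rate; graphical lasso; group penalty; identifiability

## 1. Introduction

A Gaussian graphical model encodes conditional independence through the zeros of a concentration matrix. When the nodes form unobserved communities, one may wish to estimate the matrix and the communities together. The community-based group graphical lasso (ComGGL) of Pircalabelu and Claeskens (2020), henceforth PC, does this by minimizing a single penalized likelihood. Its main guarantee, Proposition 1 of PC, is a joint rate of convergence. We call it the *published claim*.

Our aim was a simpler proof of that claim at full strength. **No such proof exists, because the claim is false.** The objective contains the term $\operatorname{tr}(X\Theta)$ with weight one, and $X$ has unit diagonal. Every fitted variance therefore exceeds the corresponding sample variance by exactly one, whatever the sample size.

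What we prove instead is Proposition 4 below, which has the published conclusion under corrected assumptions. Its proof uses no result from PC or from the theory of the graphical lasso. Beyond elementary convexity and linear algebra, it needs only a chi-square tail bound.

Section 2 describes the estimator and Section 3 discusses earlier work. In Section 4 we refute the published claim and bound the error of the concentration matrix. In Section 5 we treat the communities and state the corrected result. Section 6 explains why the changes are needed, and Section 7 concludes. Proofs are in the appendices.

## 2. Model and Estimation Method

Let $Y_1,\dots,Y_n$ be independent $N(0,\Sigma_0)$ vectors in $\mathbb R^p$. Put $\Theta_0=\Sigma_0^{-1}$ and $S=n^{-1}\sum_iY_iY_i^\top$. The nodes $1,\dots,p$ are partitioned into communities $\mathcal C_1,\dots,\mathcal C_K$ with membership matrix $Z$. Thus $(ZZ^\top)_{ab}$ is 1 if $a$ and $b$ share a community, and 0 otherwise.

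ComGGL minimizes

$$
\ell(\Theta,X)=\operatorname{tr}(S\Theta)-\log\det\Theta+\lambda_1\sum_{a\ne b}|\Theta_{ab}|+\lambda_2\sum_k\Big(\sum_{a\ne b\in\mathcal G_k}\Theta_{ab}^2\Big)^{1/2}+\lambda_3\operatorname{tr}(X\Theta) \tag{1}
$$

over $\Theta\succ0$ and $X$ in

$$
\mathcal X=\{X\succeq0:\ 0\le X_{ab}\le1,\ X_{aa}=1\}.
$$

The weights $\lambda_1,\lambda_2,\lambda_3$ are nonnegative and deterministic. The groups $\mathcal G_k$ partition the nodes. They are computed from $X$ in the algorithm of PC and held fixed in their proof. To cover both cases, we allow any partition, even a data-dependent one.

Call $(\hat\Theta,\hat X)$ **$\Theta$-optimal** if $\hat X\in\mathcal X$ and $\hat\Theta$ minimizes $\ell(\cdot,\hat X)$ for some partition. Since $\ell$ is convex in $\Theta$, every local minimizer of (1) is $\Theta$-optimal. The same holds for the variant ComGGL$_2$, which adds $-\log\det X$ to (1).

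Given an offset $\mu\ge0$, call a $\Theta$-optimal pair a **solution** if also

$$
\hat X\in\arg\min_{X\in\mathcal X}\ \sum_{a,b}(\hat\Theta_{ab}+\mu)X_{ab}. \tag{2}
$$

For a fixed partition and $\lambda_3>0$, every local minimizer of $\ell_\mu=\ell+\lambda_3\mu\sum_{a,b}X_{ab}$ is a solution. The original objective is the case $\mu=0$.

We also allow $\lambda_3=0$. This corresponds to Step 6 of the algorithm in PC, which omits the coupling term from the update of $\Theta$ for numerical reasons.

## 3. A Note on the Relation to Existing Literature

The rate $\{(p+s)\log p/n\}^{1/2}$ for the graphical lasso, where $s$ counts the nonzero off-diagonal entries, is due to Rothman et al. (2008). They expand the log-determinant with an integral remainder, bound the eigenvalues of a Kronecker product, and compare objective values on a small sphere. Lam and Fan (2009) and PC follow this route. Loh and Wainwright (2015) and Rigollet and Hütter (2023) use curvature bounds that treat small and large errors separately. Our proof needs none of these steps.

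The closest arguments pair the optimality condition with the estimation error. Sun et al. (2017) do so for weighted graphical lassos, and bound the resulting symmetrized Bregman divergence by the mean value theorem. Soloff et al. (2020) do so for a sign-constrained estimator, and note that this divergence is comparable to the squared Frobenius error when both spectra are bounded.

We borrow this pairing. We evaluate the divergence exactly, which gives a linear inequality for the error without any prior bound on $\hat\Theta$. Our inequality (9) is a version, for the log-determinant, of the gradient inequality for self-concordant functions (Nesterov, 2004, Section 4.1). That a penalty on the diagonal inflates the fitted variances is also known; see Friedman et al. (2008).

For the communities, subtracting an offset and comparing a feasible matrix with $ZZ^\top$ entry by entry are standard devices; see Cai and Li (2015), Guédon and Vershynin (2016) and Chen et al. (2018). Ling and Strohmer (2018) use the algebraic connectivity of the clusters to prove exact recovery for a related program.

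Our contribution is the disproof and the short derivation of a corrected theorem from these ideas. We know of no earlier correction of the published claim.

## 4. Theoretical Properties

All quantities except the constants $\tau_j$ may depend on $n$, and $p\to\infty$ throughout. We write

- $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms;
- $\mathcal S=\{(a,b):\Theta_{0,ab}\ne0\}$ and $s=\#\mathcal S-p$;
- $\delta=\max_{a,b}|S_{ab}-\Sigma_{0,ab}|$;
- $\omega_n=\sqrt{\log p/n}$ and $r_n=\omega_n\sqrt{p+s}$.

PC assume that $s,K\to\infty$, that $\lambda_1,\lambda_2\to0$, that $K$ is known, and that $\lambda_3=1$. Their regularity conditions are:

- **(A)** $0<\tau_1<\operatorname{eig}_{\min}(\Sigma_0)<\operatorname{eig}_{\max}(\Sigma_0)<\tau_2$ and $0\le\operatorname{eig}_{\min}(ZZ^\top)<\operatorname{eig}_{\max}(ZZ^\top)<\tau_3$.
- **(B)** The derivative of the sum of the first two penalties at the nonzero entries of $\Theta_0$ is uniformly $O((1+p/s)\omega_n)$.
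- **(C)** $K=O(p)$.
- **(D)** $p^2/(nK)-p/n\to0$.
- **(E)** The nonzero entries of $\Theta_0$ within communities have absolute value at least $\tau_4>0$.

They further require (i) $\omega_n=O(\lambda_1)$, (ii) $(p+s)(\log p)^\zeta/n=O(1)$ for some $\zeta>1$, and (iii) $\lambda_2=O(\omega_n)$. Given (iii), condition (B) amounts to $\lambda_1=O((1+p/s)\omega_n)$.

The published claim is that there exist estimators based on (1) with

$$
\max\big(\|\hat\Theta-\Theta_0\|_F,\ \|\hat X-ZZ^\top\|_F\big)=O_p\Big(\max\Big\{r_n,\sqrt{\tfrac{p^2}{nK}-\tfrac pn}\Big\}\Big). \tag{3}
$$

In the proof given by PC, these estimators are local minimizers. By (ii) and (D), the rate in (3) tends to zero.

**Example.** Fix $\beta\in[0,1/4]$, and let $p\to\infty$ be even with $p^4\le n$. Give $\Theta_0$ a unit diagonal, the entry $-1/4$ on the pairs $\{1,2\},\{3,4\},\dots$, the entry $-\beta$ on the pairs $\{2,3\},\{4,5\},\dots,\{p,1\}$, and zeros elsewhere. The communities are $\{1,2\},\{3,4\},\dots$.

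By Gershgorin's theorem, the eigenvalues of $\Theta_0$ lie in $[1/2,3/2]$. Those of $ZZ^\top$ are 0 and 2. Also $K=p/2$ and $p\le s\le2p$. With $\lambda_1=c\omega_n$ for any $c>0$, $\lambda_2=O(\omega_n)$ and $\lambda_3=1$, all the hypotheses of PC hold.

Part (a) of Proposition 1 shows that local minimizers violate (3) in *every* model satisfying those hypotheses, even if the true partition is supplied. Part (b) shows that no other way of estimating the unknown communities rescues the claim.

**Proposition 1**

*(a) Assume (A), $\omega_n\to0$ and $\lambda_3=1$. For any $\lambda_1,\lambda_2\geq0$, with probability tending to one, every $\Theta$-optimal pair satisfies*

$$
\|\hat\Theta-\Theta_0\|_F\ge\|\hat\Theta-\Theta_0\|\ge\frac1{\tau_2(1+2\tau_2)}.
$$

*(b) There are two sequences of models that satisfy all the hypotheses of PC and differ only in $Z$, with the following property. For any estimator $\hat X$ computed from the data, $K$ and the tuning parameters, one of the two sequences has*

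$$
P\big(\|\hat X-ZZ^\top\|_F\ge\sqrt{p/2}\big)\ge1/2\quad\text{for infinitely many }n.
$$

The proof in PC breaks at the term $I_4=\operatorname{tr}(\Theta X)-\operatorname{tr}(\Theta_0ZZ^\top)$. It needs $I_4\ge0$ but derives only upper bounds. This term has no fixed sign: at $\Theta=\Theta_0-tI$ and $X=ZZ^\top$ it equals $-tp$.

Proposition 2 is the core of the corrected result. It is deterministic, and it holds for every $\hat X\in\mathcal X$ and every partition.

**Proposition 2** *Suppose that $\operatorname{eig}_{\min}(\Sigma_0)\ge\tau_1$, that $\lambda_1\ge\delta+\lambda_3$, and that*

$$
\varepsilon:=(\delta+\lambda_3)\sqrt{p+s}+(\lambda_1+\lambda_2)\sqrt s<\tau_1.
$$

*Then every $\Theta$-optimal pair satisfies*

$$
\|\hat\Theta-\Theta_0\|_F\le\frac{\varepsilon}{\tau_1(\tau_1-\varepsilon)}.
$$

## 5. On the Recovery of the Community Labeling

By Proposition 1(b), some further condition must tie $Z$ to $\Theta_0$. We use the following one, with a margin $\kappa>0$ that may depend on $n$.

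- **(F)** If $a$ and $b$ lie in different communities, then $\Theta_{0,ab}+\mu\ge\kappa$. Moreover, for every $k$ and every $x\in\mathbb R^p$,

$$
\sum_{a,b\in\mathcal C_k}(\Theta_{0,ab}+\mu+\kappa)(x_a-x_b)^2\le0. \tag{4}
$$

Regard $-\Theta_{0,ab}$ as the weight of the edge between $a$ and $b$. Then (F) bounds the weights between communities from above, and bounds the algebraic connectivity within each community from below.

In the Example, (F) holds with $\mu=(1/4+\beta)/2$ and $\kappa=(1/4-\beta)/2$ for every $\beta<1/4$. At $\beta=1/4$ the communities are not identifiable, as the proof of Proposition 1(b) shows. The condition is therefore sharp in this family.

More generally, assume (A) and (E), and put $\eta=\tau_4/\tau_3^3$. Suppose that each community is connected, its internal weights are nonnegative, and the weights between communities are at most $\eta$. The community sizes are eigenvalues of $ZZ^\top$, so they are below $\tau_3$. For $a,b\in\mathcal C_k$, Cauchy–Schwarz along a path gives

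$$
(x_a-x_b)^2\le\frac{\tau_3}{2\tau_4}\sum_{u,v\in\mathcal C_k}(-\Theta_{0,uv})(x_u-x_v)^2 .
$$

Summing over $a,b\in\mathcal C_k$ shows that (F) holds with $\mu=3\eta/2$ and $\kappa=\eta/2$.

Under (F), an accurate estimate of $\Theta_0$ yields the exact communities.

**Proposition 3** *If (F) holds and $\max_{a,b}|\hat\Theta_{ab}-\Theta_{0,ab}|<\kappa$, then $ZZ^\top$ is the unique minimizer in (2).*

For the corrected theorem, we replace (B), (i), (iii) and $\lambda_3=1$ by

- **(T)** $\lambda_1\ge5\tau_2\omega_n+\lambda_3$ and $(\lambda_1+\lambda_2)\sqrt s+\lambda_3\sqrt p=O(r_n)$.

One admissible choice is $\lambda_1=(5\tau_2+1)\omega_n$ and $\lambda_2=\lambda_3=\omega_n$.

**Proposition 4** *Suppose that the eigenvalues of $\Sigma_0$ lie in $[\tau_1,\tau_2]$, that $r_n\to0$, and that (T) holds. There is a constant $C$ such that, for all large $n$, the following hold with probability at least $1-2/p$.*

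*(a) For every partition, some global minimizer of $\ell_\mu$ is a solution.*

*(b) Every $\Theta$-optimal pair satisfies $\|\hat\Theta-\Theta_0\|_F\le Cr_n$.*

*(c) If (F) holds with $r_n=o(\kappa)$, then every solution has $\hat X=ZZ^\top$.*

*In particular, under the assumptions of (c), every sequence of solutions satisfies (3).*

Conditions (C), (D), (E) and the bound $\tau_3$ are not used. For a constant margin $\kappa$, the only growth condition is $r_n\to0$, which is weaker than (ii).

Under the assumptions of (c), the groups can also be made to agree with $\hat X$, as ComGGL intends. Start from any partition and any $X\in\mathcal X$, and minimize over $\Theta$. On the event of Proposition 4, part (b) and Proposition 3 show that (2) returns $ZZ^\top$. Take its blocks as the groups and minimize over $\Theta$ once more. For the same reason, the resulting pair is a solution.

## 6. On the Need for the Corrections

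Proposition 1 shows that $\lambda_3=1$ must be abandoned and that a separation condition must be added. Proposition 5 accounts for the remaining changes.

**Proposition 5**

*(a) Assume (A) and $r_n\to0$, and suppose that some $\Theta$-optimal pairs satisfy $\|\hat\Theta-\Theta_0\|_F=O_p(r_n)$. Then $\lambda_3\sqrt p=O(r_n)$. If also $\lambda_3\le\lambda_1/2$ and all nonzero entries of $\Theta_0$ are at least $\tau_4$ in absolute value, then $\lambda_1\sqrt s=O(r_n)$.*

*(b) In the Example, take $\beta=0$, $\lambda_1=\omega_n/2$ and $\lambda_2=\lambda_3=0$. If $p$ grows slowly enough, no $\Theta$-optimal pairs satisfy $\|\hat\Theta-\Theta_0\|_F=O_p(r_n)$.*

*(c) In the Example, take $\beta>0$ and $\mu=0$. Every solution with $\|\hat\Theta-\Theta_0\|_F\le\beta/2$ has $\|\hat X-ZZ^\top\|_F\ge\beta\sqrt p/4$.*

By (a), the factor $1+p/s$ in (B) must in general be replaced by its square root. This matters only when $p/s$ is unbounded, and it agrees with the bound that Lam and Fan (2009) give in the discussion of their Theorem 1. By (b), condition (i) needs a sufficiently large constant. By (c), the offset is needed even when $\Theta_0$ is estimated well.

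## 7. Discussion

The published claim is false, but its conclusion holds under (T) and (F), with exact recovery of the communities. The proof is short because the bound for $\hat\Theta$ is uniform in $\hat X$ and in the groups. The two errors never have to be controlled simultaneously.

Condition (F) is sufficient, and we do not claim that it is necessary in general. The admissible offsets depend on $\Theta_0$, and we do not study how to choose one from the data. Propositions 1, 2 and 4(b) apply to ComGGL$_2$, but exact recovery does not, since that variant forces $\hat X\succ0$.

We do not address sparsistency or the convergence of the ADMM iterations. Propositions 2 and 4 of PC respectively assume and use (3), so they are also affected by its failure.

## Appendix A

For a $\Theta$-optimal pair, put $\Delta=\hat\Theta-\Theta_0$ and $W=\hat\Theta^{-1}-\Sigma_0$. We use three facts.

*Difference of inverses.* Multiplying out gives

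$$
W=-\Sigma_0\Delta\hat\Theta^{-1}. \tag{5}
$$

*Optimality.* Zero is a subgradient of $\ell(\cdot,\hat X)$ at $\hat\Theta$. Hence

$$
W=(S-\Sigma_0)+\lambda_3\hat X+\Gamma, \tag{6}
$$

where $\Gamma$ is a subgradient of the sum of the first two penalties. It satisfies

$$
\Gamma_{aa}=0,\qquad|\Gamma_{ab}|\le\lambda_1+\lambda_2,\qquad\Gamma_{ab}\hat\Theta_{ab}\ge\lambda_1|\hat\Theta_{ab}|\quad(a\ne b).
$$

Indeed, neither penalty involves the diagonal, each entry lies in at most one group, and subgradients of the $\ell_1$ and Euclidean norms have entries in $[-1,1]$. At a nonzero entry, the first penalty contributes $\lambda_1\operatorname{sgn}\hat\Theta_{ab}$ and the second contributes a nonnegative multiple of $\hat\Theta_{ab}$.

*Sampling error.* If $\|\Sigma_0\|\le\tau_2$ and $5\omega_n<1$, then

$$
P(\delta\le5\tau_2\omega_n)\ge1-2/p. \tag{7}
$$

To prove this, use the bound $P(|\chi_n^2/n-1|\ge t)\le2e^{-nt^2/8}$ for $0<t<1$ (Wainwright, 2019, Example 2.11). Apply it with $t=5\omega_n$ to $u^\top Su/u^\top\Sigma_0u\sim\chi^2_n/n$, for the $p^2$ vectors $u=e_a$ and $u=e_a\pm e_b$ with $a<b$. Outside an event of probability at most $2p^{2-25/8}\le2/p$, all these vectors satisfy $|u^\top(S-\Sigma_0)u|\le t\tau_2\|u\|^2$. This bounds the diagonal entries of $S-\Sigma_0$ by $t\tau_2$. Each off-diagonal entry is a quarter of the difference between the quadratic forms at $e_a+e_b$ and $e_a-e_b$, so it obeys the same bound.

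**Proof of Proposition 1.** (a) By (6) and (7), $\|W\|\ge W_{11}\ge1-\delta\ge1/2$ with probability tending to one. By (5) and $\hat\Theta^{-1}=\Sigma_0+W$, we have $\|W\|\le\tau_2\|\Delta\|(\tau_2+\|W\|)$. Therefore

$$
\|\Delta\|\ge\frac{\|W\|}{\tau_2(\tau_2+\|W\|)}\ge\frac1{\tau_2(1+2\tau_2)}.
$$

(b) Take the Example with $\beta=1/4$, and let $Z'$ describe the communities $\{2,3\},\{4,5\},\dots,\{p,1\}$. By cyclic symmetry, both $(\Theta_0,Z)$ and $(\Theta_0,Z')$ satisfy the hypotheses. The data have the same law in both models, while $\|ZZ^\top-Z'Z'^\top\|_F=\sqrt{2p}$.

The open balls of radius $\sqrt{p/2}$ around these two matrices are disjoint. For each $n$, one of them thus contains $\hat X$ with probability at most $1/2$. One of the two choices occurs for infinitely many $n$. ∎

**Proof of Proposition 2.** Put $d=\|\Delta\|_F$. For $(a,b)\notin\mathcal S$ we have $a\ne b$ and $\Delta_{ab}=\hat\Theta_{ab}$, so (6) gives

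$$
W_{ab}\Delta_{ab}\ge(\lambda_1-\delta-\lambda_3)|\Delta_{ab}|\ge0.
$$

Again by (6), the entries of $W$ indexed by $\mathcal S$ have Euclidean norm at most $\varepsilon$. By Cauchy–Schwarz,

$$
-\operatorname{tr}(W\Delta)\le-\sum_{(a,b)\in\mathcal S}W_{ab}\Delta_{ab}\le\varepsilon d. \tag{8}
$$

On the other hand, (5) and $\|\hat\Theta\|\le\tau_1^{-1}+d$ give

$$
-\operatorname{tr}(W\Delta)=\big\|\Sigma_0^{1/2}\Delta\hat\Theta^{-1/2}\big\|_F^2\ge\frac{\tau_1d^2}{\tau_1^{-1}+d}. \tag{9}
$$

Hence $\tau_1d\le\varepsilon(\tau_1^{-1}+d)$, which rearranges to the assertion. ∎

**Proof of Proposition 3.** Let $X\in\mathcal X$ and $D=X-ZZ^\top$. Write $X_{ab}=v_a^\top v_b$ with unit vectors $v_a$.

Between communities, $D_{ab}=X_{ab}\ge0$, so $(\Theta_{0,ab}+\mu)D_{ab}\ge\kappa|D_{ab}|$. Within a community, $D_{ab}=-\|v_a-v_b\|^2/2$. Applying (4) to each coordinate of the vectors $v_a$ and adding gives

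$$
\sum_{a,b\in\mathcal C_k}(\Theta_{0,ab}+\mu)D_{ab}\ge\kappa\sum_{a,b\in\mathcal C_k}|D_{ab}|.
$$

Summing over all pairs,

$$
\sum_{a,b}(\hat\Theta_{ab}+\mu)D_{ab}\ge\Big(\kappa-\max_{a,b}|\hat\Theta_{ab}-\Theta_{0,ab}|\Big)\sum_{a,b}|D_{ab}|.
$$

The right side is positive unless $D=0$, and $ZZ^\top\in\mathcal X$. ∎

**Proof of Proposition 4.** (a) Almost surely, $S$ has a positive diagonal. Choose $t\in(0,1]$ with $t|S_{ab}|\le\lambda_1$ for all $a\ne b$. Then $S_t=(1-t)S+t\operatorname{diag}(S)$ is positive definite, and

$$
\ell_\mu(\Theta,X)\ge\operatorname{tr}(S_t\Theta)-\log\det\Theta.
$$

The right side tends to infinity if an eigenvalue of $\Theta$ tends to 0 or to infinity. Since $\mathcal X$ is compact, $\ell_\mu$ attains its minimum for each fixed partition. If $\lambda_3>0$, a minimizer is a solution. If $\lambda_3=0$, then $\ell_\mu$ does not involve $X$, and we choose $\hat X$ by (2).

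(b) On the event in (7), condition (T) gives $\lambda_1\ge\delta+\lambda_3$ and $\varepsilon\le C'r_n$ for a constant $C'$. For large $n$ this is at most $\tau_1/2$, so Proposition 2 gives $\|\Delta\|_F\le2C'r_n/\tau_1^2$.

(c) For large $n$ the last bound is below $\kappa$, and Proposition 3 applies. ∎

## Appendix B

**Proof of Proposition 5.** Suppose that $\|\Delta\|_F=O_p(r_n)$ with $r_n\to0$. Then $\|\hat\Theta^{-1}\|\le2\tau_2$ with probability tending to one, and (5) gives

$$
\|W\|_F=O_p(r_n). \tag{10}
$$

(a) By (6), $W_{aa}\ge\lambda_3-\delta$ for all $a$. Thus $\lambda_3\sqrt p\le\|W\|_F+\delta\sqrt p$, which is $O_p(r_n)$ by (7) and (10).

Under the additional assumptions, with probability tending to one, $\hat\Theta_{ab}\ne0$ at all $s$ off-diagonal positions of $\mathcal S$. At these positions $|\Gamma_{ab}|\ge\lambda_1$, so $|W_{ab}|\ge\lambda_1/2-\delta$. Hence $\lambda_1\sqrt s/2\le\|W\|_F+\delta\sqrt s=O_p(r_n)$. Both $\lambda_3\sqrt p$ and $\lambda_1\sqrt s$ are deterministic, so both are $O(r_n)$.

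(b) The odd-numbered coordinates of $Y_i$ are independent with variance $16/15$. Let $N$ count the pairs of odd indices $a<b$ with $|S_{ab}|>\omega_n$.

First fix a large even $p$ and let $n\to\infty$. By the multivariate central limit theorem, the variables $\sqrt nS_{ab}$ for these pairs converge jointly to independent centered normals with variance greater than one. So $N$ converges in law to a binomial variable with at least $p^2/16$ trials and success probability at least

$$
P\big(|\xi|>\sqrt{\log p}\big)\ge p^{-2/3},
$$

where $\xi$ is standard normal. The mean of this binomial variable is at least $p^{4/3}/16$. By Chebyshev's inequality, for every large even $p$ there is an $n(p)$ such that $P(N\ge p^{5/4})\ge1/2$ for all $n\ge n(p)$.

Now let $p\to\infty$ so slowly that $n\ge\max\{n(p),p^4\}$. By (6), each pair counted by $N$ has $|W_{ab}|\ge\omega_n/2$. Therefore $\|W\|_F\ge p^{5/8}\omega_n/2$ with probability at least $1/2$. Since $r_n=\sqrt{2p}\,\omega_n$, this contradicts (10).

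(c) The all-ones matrix $J$ belongs to $\mathcal X$. We have $\operatorname{tr}\{\Theta_0(J-ZZ^\top)\}=-\beta p$ and $\|J-ZZ^\top\|_F\le p$. By (2),

$$
\operatorname{tr}\{\hat\Theta(\hat X-ZZ^\top)\}\le\operatorname{tr}\{\hat\Theta(J-ZZ^\top)\}\le-\beta p+p\|\Delta\|_F\le-\beta p/2.
$$

Also $\|\hat\Theta\|\le3/2+\beta/2\le2$, so $\|\hat\Theta\|_F\le2\sqrt p$. Cauchy–Schwarz gives the assertion. ∎
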